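# On the Fat-Shattering Dimension of Band-Limited Trigonometric Functions and Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asor, Duan and Kontorovich showed that sine series with bounded frequencies and $\ell_1$-bounded coefficients have finite fat-shattering dimension on a segment. For segments starting at the origin, we determine this dimension up to absolute constants, at every bandwidth and every margin. In particular, their upper bound $Q$ can be improved to $O(Q^{2/3})$, and the exponent $2/3$ is optimal. For a single sinusoid, with the witness of shattering fixed at zero, we also find the exact leading constant at infinitely many margins. For example, frequencies up to $T$ shatter $(1+o(1))\log_4 T$ points of $[0,1]$ at margin $\sqrt3/2$, and no more.**

## I. Introduction

The sinusoids $x\mapsto\sin(\alpha x)$ are the standard warning against measuring the capacity of a function class by counting its parameters. Their signs shatter arbitrarily large sets, and Asor, Duan and Kontorovich [1] showed that this persists at every margin $\gamma<1$. The construction uses exponentially large frequencies, and the dimension becomes finite once both the frequencies and the domain are bounded.

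**Theorem 1 ([1]).** *Let $\mathcal F$ consist of the functions $\sum_k c_k\sin(\alpha_kx)$ on $[0,M]$ with $\|\boldsymbol c\|_1\le L$ and $|\alpha_k|\le A$. Then, for $0<\gamma<L$,*
$$\operatorname{fat}_\gamma(\mathcal F)\le\left\lfloor\frac{MLA}{2\gamma}\right\rfloor+1.$$

After rescaling, we may take $M=L=1$ and write $T$ for the bandwidth. At a fixed margin, the construction in [1] shatters on the order of $\log T$ points, while Theorem 1 allows on the order of $T$. In this paper, we find how far each estimate can be improved.

In Section IV, we ask how quickly the frequency of a single sinusoid must grow in order to shatter $n$ points with the zero witness. Put
$$\kappa=\kappa(\gamma)=\frac{\pi}{2\arccos\gamma}>1.\tag{1}$$
The construction in [1] has exponential growth with base at least $8\kappa$. We show that the optimal base lies between $\kappa$ and $\kappa+3$, and that it is exactly $\kappa+1$ whenever $\kappa+1$ is a power of two. At $\gamma=\sqrt3/2$, this replaces the base $26$ by the optimal base $4$.

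In Section V, we allow arbitrary witnesses. We show that for all $T>0$ and $0<\gamma<1$, one plus the dimension in Theorem 1 is within absolute constant factors of
$$1+\frac{\log(1+\gamma^2T)}{\gamma^2\log\frac{2}{1-\gamma}}+\frac{\log(1/\gamma)}{\log\left(2+T^{-1}\log(1/\gamma)\right)}.\tag{2}$$
We also find the leading constant as $\gamma\to1$ and $T\to\infty$. In this limit, a whole series is, to first order, no more expressive than one sinusoid.

## II. Related work

Logarithmic upper bounds for sinusoids follow by counting sign patterns; see [12] for integer frequencies. Such counts do not detect the margin. In harmonic analysis, shattering by one sinusoid corresponds to Kronecker interpolation with two-valued targets. Lacunary sequences are the classical examples [11], and Theorem 2 tunes this construction, as does [1]. Hare and Ramsey [8] use a volume argument when all unimodular targets must be approximated. For two-valued targets their count is $2^n$, whatever the accuracy.

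To recover the dependence on the margin, we use binary expansions with vector digits. This device is familiar from self-affine tilings [3] and from covering radii of lattices [7]. The prime-counting argument in Lemma 5 is of the kind used for the VC-dimension of integer lattices [9].

Shattering by series corresponds to Sidon interpolation. It is classical that a set with Sidon constant $S$ has $O(S^2\log N)$ elements in $\{1,\dots,N\}$; see [6]. Our upper bound away from $\gamma=1$ refines this estimate using standard tools, chiefly Spencer's theorem [16]. The main points of (2) are the matching lower bound, uniformly in $T$ and $\gamma$, and the decay as $\gamma\to1$. The lower bound combines Riesz products with Elton's principle [4] that a large Rademacher average forces a large shattered set, which we use through [14].

Mendelson and Schechtman [13] compute shattering dimensions of balls of linear functionals. There the points range over a whole ball, whereas here they are confined to a trigonometric curve. Iosevich et al. [10] estimate the metric entropy of signals on $\mathbb Z_N$ with a prescribed ratio of Fourier $\ell_1$ and $\ell_2$ norms. General bounds for aggregations [2], [5] depend on the number of summands, which is unbounded in our setting.

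## III. Definitions

A class $\mathcal F$ of real functions *$\gamma$-shatters* the points $x_1,\dots,x_n$ with *witness* $r\in\mathbb R^n$ if for every $y\in\{-1,1\}^n$ some $f_y\in\mathcal F$ satisfies
$$y_i(f_y(x_i)-r_i)\ge\gamma,\qquad i=1,\dots,n.$$
The supremum of such $n$ is $\operatorname{fat}_\gamma(\mathcal F)$. Requiring $r=0$, as in [2], gives $\operatorname{fat}^0_\gamma(\mathcal F)$.

For $T>0$, define the following classes on $[0,1]$:
$$\mathcal S_T=\{\sin(\alpha x):|\alpha|\le T\},$$
$$\mathcal F_T=\Big\{\sum_{k=1}^\infty c_k\sin(\alpha_kx):\|\boldsymbol c\|_1\le1,\ |\alpha_k|\le T\Big\}.$$
The dimension in Theorem 1 equals $\operatorname{fat}_{\gamma/L}(\mathcal F_{MA})$. Since $\mathcal F_T$ is convex and symmetric, replacing $f_y$ by $(f_y-f_{-y})/2$ makes the witness zero. Hence
$$\operatorname{fat}^0_\gamma(\mathcal S_T)\le\operatorname{fat}_\gamma(\mathcal S_T)\le\operatorname{fat}_\gamma(\mathcal F_T)=\operatorname{fat}^0_\gamma(\mathcal F_T).\tag{3}$$
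All these functions vanish at $0$, so shattered points are positive.

Throughout, $0<\gamma<1$, $\eta=1-\gamma$, $\ell=\log(1/\gamma)$, and $\kappa$ is given by (1). Logarithms without a subscript are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## IV. Trigonometric functions

Given $v\in\mathbb R$ and a sign $y$, we can write $v=z+\frac12+\varepsilon$ with $z\in\mathbb Z$, $(-1)^z=y$ and $|\varepsilon|\le1$. Then
$$y\sin(\pi v)=\cos(\pi\varepsilon),\qquad \cos(\pi\varepsilon)\ge\gamma\iff|\varepsilon|\le\frac1{2\kappa}.\tag{4}$$
Shattering therefore asks a line segment in $\mathbb R^n$ to pass near integer points of all $2^n$ parities. We begin with a construction.

**Theorem 2.** *If $b\ge\kappa+1$ is an even integer, then*
$$\operatorname{fat}^0_\gamma(\mathcal S_T)\ge\log_b(T/\pi).$$

*Proof:* We may assume $T\ge\pi$. Put $n=1+\lfloor\log_b(T/\pi)\rfloor$ and $x_i=b^{1-i}$. Given $y$, define $h_n,\dots,h_1\in\mathbb Z+\frac12$ by
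$$h_n=y_n/2,\qquad h_i=bh_{i+1}+d_i,\qquad d_i=\pm\tfrac12.$$
Since $bh_{i+1}$ is an integer, we can choose $d_i$ so that $(-1)^{h_i-1/2}=y_i$. Then
$$|h_1x_i-h_i|=\Big|\sum_{k<i}d_kb^{k-i}\Big|<\frac1{2(b-1)}\le\frac1{2\kappa}.$$
By (4), $y_i\sin(\pi h_1x_i)\ge\gamma$ for all $i$. Finally, $|h_1|\le\frac12(1+b+\dots+b^{n-1})\le b^{n-1}\le T/\pi$. ■

To see that no choice of points does much better, we use the following lemma, whose proof is the standard digit argument (cf. [3], [7]).

**Lemma 3.** *Let $Z\subset\mathbb Z^n$ contain exactly one point from each class modulo $2\mathbb Z^n$. Then the $2^{jn}$ sums*
$$z_0+2z_1+\dots+2^{j-1}z_{j-1},\qquad z_l\in Z,$$
*are distinct. Moreover, every compact convex $K\supseteq Z$ has volume at least $1$.*

*Proof:* The sum determines $z_0$ by reduction modulo $2$. Subtracting $z_0$ and halving, we recover the remaining terms in turn.

All the sums lie in $(2^j-1)K$, and the unit cubes centered at them have disjoint interiors. Thus $K+(2^j-1)^{-1}[-\frac12,\frac12]^n$ has volume at least $2^{jn}/(2^j-1)^n\ge1$. Let $j\to\infty$. ■

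**Theorem 4.** *If $\mathcal S_T$ $\gamma$-shatters $n$ points with the zero witness, then $\kappa^{n-1}\le1+nT$. Consequently, for fixed $\gamma$ and $T\to\infty$,*
$$(1-o(1))\frac{\log T}{\log(\kappa+3)}\le\operatorname{fat}^0_\gamma(\mathcal S_T)\le(1+o(1))\frac{\log T}{\log\kappa}.$$

*Proof:* Let $\boldsymbol x\in(0,1]^n$ list the points and let $\boldsymbol 1=(1,\dots,1)$. By (4), for each $y$ there are $t_y\in\mathbb R$ and $z_y\in\mathbb Z^n$, with $(-1)^{z_{y,i}}=y_i$, such that
$$t_y\boldsymbol x=z_y+\tfrac12\boldsymbol 1+\varepsilon_y,\qquad |t_y|\le\frac T\pi,\qquad\|\varepsilon_y\|_\infty\le\frac1{2\kappa}.\tag{5}$$
The points $z_y$ lie in a translate of the Minkowski sum of a cube of side $1/\kappa$ and the segment $\{t\boldsymbol x:|t|\le T/\pi\}$. This sum has volume
$$\kappa^{-n}+\kappa^{1-n}\frac{2T}\pi\|\boldsymbol x\|_1\le\kappa^{1-n}(1+nT),$$
so Lemma 3 gives the first claim and the upper estimate. The lower estimate is Theorem 2 with the least admissible $b$, which is below $\kappa+3$. ■

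When $\kappa+1$ is a power of two, we can close the gap by stopping the argument of Lemma 3 at a finite $j$ and recovering each sum by rounding. The rounding is ambiguous when errors in (5) attain their extreme value. The next lemma shows that such ties can occur in only a few patterns.

**Lemma 5.** *Let $x_1,\dots,x_n\in(0,1]$ and $a\in\mathbb R$, and put $E(t)=\{i:tx_i\in a+\mathbb Z\}$. If the set system $\mathcal E=\{E(t):|t|\le T/\pi\}$ has VC-dimension $k\ge3$, then $(k-1)!\le T$.*

*Proof:* Suppose that $\{1,\dots,k\}$ is shattered. The values of $t$ with $1\in E(t)$ are $t_s=(a+s)/x_1$ for $s\in\mathbb Z$. The constraint $|t_s|\le T/\pi$ confines $s$ to an interval $J$ of length at most $T$. Put $P_i=\{s\in\mathbb Z:i\in E(t_s)\}$.

Some $s_0\in J$ belongs to all of $P_2,\dots,P_k$. Now $s\in P_i$ if and only if $(s-s_0)x_i/x_1\in\mathbb Z$, so $P_i=s_0+q_i\mathbb Z$ for an integer $q_i\ge0$. Some $s_1\in J$ belongs to $P_2,\dots,P_{k-1}$ but not to $P_k$. Hence $q_2,\dots,q_{k-1}$ are positive and divide the nonzero integer $s_1-s_0$, whose absolute value is at most $T$.

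By shattering, none of $P_2,\dots,P_{k-1}$ contains the intersection of the others. Thus none of $q_2,\dots,q_{k-1}$ divides the least common multiple of the others. Each of them therefore contains some prime to a strictly higher power than all the others do. These $k-2$ primes are distinct and divide $s_1-s_0$, and their product is at least $(k-1)!$. ■

**Theorem 6.** *Fix an integer $j\ge2$ and let $\gamma=\cos\frac{\pi}{2(2^j-1)}$. Then, as $T\to\infty$,*
$$\operatorname{fat}^0_\gamma(\mathcal S_T)=\left(1+O\!\left(\frac{\log\log\log T}{\log\log T}\right)\right)\log_{2^j}T.$$

*Proof:* Here $\kappa=2^j-1$, and the lower bound is Theorem 2 with $b=2^j$.

For the upper bound, take a largest shattered set. By Theorem 4, its size $n$ is of order $\log T$. Choose $t_y,z_y,\varepsilon_y$ as in (5). For a tuple of labelings $Y=(y^0,\dots,y^{j-1})$, put
$$t_Y=\sum_{l=0}^{j-1}2^lt_{y^l},$$
and define $z_Y$ and $\varepsilon_Y$ likewise. Then
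$$t_Y\boldsymbol x=z_Y+\tfrac\kappa2\boldsymbol 1+\varepsilon_Y,\qquad|t_Y|\le\frac{\kappa T}\pi,\qquad\|\varepsilon_Y\|_\infty\le\frac12.$$
Since $\kappa$ is odd,
$$z_{Y,i}=\lfloor t_Yx_i\rfloor-\frac{\kappa-1}2-\mathbb 1\{\varepsilon_{Y,i}=\tfrac12\}.\tag{6}$$

As $t$ traverses $[-\kappa T/\pi,\kappa T/\pi]$, each $\lfloor tx_i\rfloor$ changes at most $\kappa T+1$ times. Hence the vector of integer parts in (6) takes at most $1+n(\kappa T+1)$ values.

Next, $\varepsilon_{Y,i}=\frac12$ exactly when $\varepsilon_{y^l,i}=\frac1{2\kappa}$ for every $l$. In the notation of Lemma 5, with $a=\frac12+\frac1{2\kappa}$, this says that $i\in\bigcap_lE(t_{y^l})$. So the vector of indicators in (6) takes at most $|\mathcal E|^j$ values. The $z_Y$ are distinct by Lemma 3, whence
$$2^{jn}\le\big(1+n(\kappa T+1)\big)\,|\mathcal E|^j.\tag{7}$$

By Lemma 5, the VC-dimension of $\mathcal E$ is at most $k=\lceil C\log T/\log\log T\rceil$, and $k\le n$ for large $T$. Sauer's lemma [15] gives $|\mathcal E|\le(en/k)^k$, so
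$$\log|\mathcal E|=O\!\left(\frac{\log T\,\log\log\log T}{\log\log T}\right).$$
Taking logarithms in (7) completes the proof. ■

**Remark 7.** Any witness for $\mathcal S_T$ satisfies $|r_i|\le1-\gamma$. Hence $\operatorname{fat}_\gamma(\mathcal S_T)\le\operatorname{fat}^0_{2\gamma-1}(\mathcal S_T)$ for $\gamma>\frac12$. By Theorem 4, arbitrary witnesses can thus lower the optimal base by a factor of at most $\sqrt2+o(1)$ as $\gamma\to1$. We do not know whether they change the constant in Theorem 6.

## V. Trigonometric series

Suppose that $\mathcal F_T$ $\gamma$-shatters $x_1,\dots,x_n$. Take the witness to be zero and sum the inequalities $y_if_y(x_i)\ge\gamma$. Since $\|\boldsymbol c\|_1\le1$ and the sine is odd, we obtain
$$\max_{|\alpha|\le T}\sum_{i=1}^ny_i\sin(\alpha x_i)\ge\gamma n\qquad\text{for every }y\in\{-1,1\}^n.\tag{8}$$
We first treat margins close to $1$.

**Theorem 8.** *For $T>0$ and $\eta=1-\gamma<1/81$,*
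$$\frac{2\log(T/\pi)}{\log(25/\eta)}\le\operatorname{fat}_\gamma(\mathcal S_T)\le\operatorname{fat}_\gamma(\mathcal F_T)\le1+\frac{2\log(1+T)}{\log(1/(81\eta))}.$$
*The first two inequalities hold for all $0<\gamma<1$.*

In particular, both dimensions equal $(2+o(1))\log T/\log(1/\eta)+O(1)$ as $\eta\to0$ and $T\to\infty$.

*Proof:* Since $\arccos(1-\eta)\ge\sqrt{2\eta}$, we have $\kappa+3\le5/\sqrt\eta$. The first two inequalities now follow from Theorem 2 and (3).

Suppose that $\mathcal F_T$ shatters $n\ge2$ points. For each $y$, let $\pi t_y$ be a maximizer in (8), and write $t_y\boldsymbol x=z_y+\frac12\boldsymbol 1+\varepsilon_y$ with $(-1)^{z_{y,i}}=y_i$ and $\|\varepsilon_y\|_\infty\le1$. Since $1-\cos(\pi\varepsilon)\ge2\varepsilon^2$ on $[-1,1]$, relations (4) and (8) give
$$\|\varepsilon_y\|_2\le R:=\sqrt{n\eta/2}.$$
The points $z_y$ therefore lie in a cylinder of radius $R$ and length $2T\|\boldsymbol x\|_2/\pi+2R\le\sqrt n\,(1+T)$. A ball of radius $R$ in $\mathbb R^{n-1}$ has volume at most
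$$\left(\frac{2\pi eR^2}{n-1}\right)^{(n-1)/2}\le2(9\eta)^{(n-1)/2}.$$
Lemma 3 and the inequality $2\sqrt n\le3^{n-1}$ now yield $1\le(1+T)(81\eta)^{(n-1)/2}$. ■

**Corollary 9.** *For all $T>0$ and $0<\gamma<1$,*
$$1+\operatorname{fat}_\gamma(\mathcal S_T)\asymp1+\frac{\log(1+T)}{\log(2/\eta)}.$$

*Proof:* The lower bound is trivial for $T<3\pi$ and otherwise follows from Theorem 8. That theorem also gives the upper bound for $\eta<10^{-4}$. For larger $\eta$, note that each function $\alpha\mapsto\sin(\alpha x_i)-r_i$ has at most $2(T/\pi+1)$ zeros in $[-T,T]$. Shattering $n$ points thus forces $2^n\le1+2n(T/\pi+1)$, so $n\le C(1+\log(1+T))$. ■

At small margins, series behave quite differently. Put
$$G=\frac{\log(1+\gamma^2T)}{\gamma^2},\qquad\Phi=\frac G{\log(2/\eta)},\qquad\Psi=\frac\ell{\log(2+\ell/T)},$$
and note the elementary inequalities
$$\tfrac12\min(T,\gamma^{-2})\le G\le T,\qquad G\ge\log(1+T),\qquad\Psi\le2\ell\le\gamma^{-2}.\tag{9}$$

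**Theorem 10.** *For all $T>0$ and $0<\gamma<1$,*
$$1+\operatorname{fat}_\gamma(\mathcal F_T)\asymp1+\Phi+\Psi.$$

The proof rests on three lemmas and the following two results.

**Theorem ([16]).** *If $N\ge n$ and $v_1,\dots,v_N\in[-1,1]^n$, then some $y\in\{-1,1\}^n$ satisfies $\max_k|\langle y,v_k\rangle|\le C\sqrt{n\log(2N/n)}$.*

**Theorem ([14]).** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions, $\mu$ a probability measure, and $0<t<1$. Then $\mathcal G$ contains a $t$-net in $L_2(\mu)$ of size at most $(2/t)^{C\operatorname{fat}_{ct}(\mathcal G)}$.*

**Lemma 11.** $\operatorname{fat}_\gamma(\mathcal F_T)\le C(1+G+\Psi)$.

*Proof:* Suppose first that $\gamma^2T\le1$. Put $s=\ell/T$ and $D=\lceil C_0(T+\Psi)\rceil$. If the absolute constant $C_0>2$ is large enough, then
$$\frac DT\ge C_0\left(1+\frac s{\log(2+s)}\right)\ge e\sqrt{2+s}.$$
Hence $D\log(D/(eT))\ge C_0\ell/2>\ell$, and so $T^D/D!\le(eT/D)^D<\gamma$. Every $f\in\mathcal F_T$ has $|f^{(D)}|\le T^D$, so it differs by less than $\gamma$ from its Taylor polynomial of degree $D-1$. Such a polynomial cannot strictly alternate in sign on $D+1$ points. By (3), $\operatorname{fat}_\gamma(\mathcal F_T)\le D$, which suffices because $T\le2G$.

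Now let $\gamma^2T>1$ and let $x_1,\dots,x_n$ be shattered. Put $N=\lceil T\rceil+n$. By [16], we can choose $y$ so that the odd function $g(\alpha)=\sum_iy_i\sin(\alpha x_i)$ satisfies
$$|g(k)|\le C\sqrt{n\log(2N/n)}\qquad\text{for all integers }|k|\le N.$$

To pass to real frequencies, let $\psi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Expanding $\psi(x)e^{\mathrm i\alpha x}$ in a Fourier series on $[-\pi,\pi]$ and taking imaginary parts gives
$$g(\alpha)=\sum_{k\in\mathbb Z}\varphi(\alpha-k)g(k),\qquad\varphi(u)=\frac{\cos u-\cos2u}{\pi u^2}.$$
Here $|\varphi(u)|\le\min(1,u^{-2})$ and $|g|\le n$. For $|\alpha|\le T$, the terms with $|k|>N$ have $|\alpha-k|>n$, so they contribute $O(1)$. Thus (8) yields
$$\gamma^2n\le C\log(4+2T/n).$$
If $n\le\gamma^{-2}$, then $n\le2G$ by (9). Otherwise $T/n\le\gamma^2T$, and the last display gives $n\le CG$. ■

The main lower bound uses random points. Its Riesz products are taken over the sample, and they serve as the coefficients of the series.

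**Lemma 12.** *There is an absolute constant $c_0>0$ such that $\operatorname{fat}_\gamma(\mathcal F_T)\ge cG$ whenever $\gamma\le c_0$ and $T\ge3\pi$.*

*Proof:* Put $N=\lfloor T/\pi\rfloor\ge3$ and $s_k(x)=\sin(\pi kx)$ for $1\le k\le N$. Fix $0<\lambda\le1$ with $\lambda^2N\ge3$, and let
$$n=\lfloor2\lambda^{-2}\log(\lambda^2N)\rfloor\ge\lambda^{-2}\log(\lambda^2N).\tag{10}$$
Draw $x_1,\dots,x_n\in[0,1]$ and $y_1,\dots,y_n\in\{-1,1\}$ uniformly and independently. Define
$$W_k=\prod_{i=1}^n\big(1+\lambda y_is_k(x_i)\big),\qquad f=\frac1N\sum_{k=1}^NW_ks_k,\qquad U_i=\frac{y_if(x_i)}\lambda.$$
We have $W_k\ge0$ and $\mathbb EW_k=1$. Hence the event $B=\{N^{-1}\sum_kW_k>100\}$ has probability at most $1/100$. Outside $B$, we have $f/100\in\mathcal F_T$.

By independence, $\mathbb EU_i=N^{-1}\sum_k\int_0^1s_k^2=\frac12$, and
$$\mathbb EU_i^2=\frac1{\lambda^2N^2}\sum_{k,l}\Big(\int_0^1s_ks_l+\lambda^2\int_0^1s_k^2s_l^2\Big)\Big(1+\lambda^2\int_0^1s_ks_l\Big)^{n-1}.$$
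For $k\ne l$ we have $\int s_ks_l=0$ and $\int s_k^2s_l^2=\frac14$, so the summand is $\lambda^2/4$. For $k=l$ it is at most $(1+\lambda^2/2)^{n-1}\le e^{\lambda^2n/2}\le\lambda^2N$. Therefore $\mathbb EU_i^2\le\frac54$.

Let $\tau(v)=\max(-1,\min(1,v))$ and $\mathcal G=\{\tau(h/\lambda):h\in\mathcal F_T\}$. Use $h=f/100$ outside $B$ and $h=0$ on $B$. By symmetry among the indices and the second moment bound,
$$\begin{aligned}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_iy_ig(x_i)&\ge\frac1{100}\Big(\mathbb EU_1-\mathbb E|U_1|\mathbb 1_B-\mathbb E|U_1|\mathbb 1\{|U_1|>100\}\Big)\\&\ge\frac1{100}\Big(\frac12-\sqrt{\frac1{80}}-\frac1{80}\Big)\ge\frac1{400}.\end{aligned}$$

Fix distinct points $x_i$ for which the expectation over $y$ alone is at least $1/400$, and let $\mu$ be uniform on them. If $\mathcal G$ contains a $(1/800)$-net in $L_2(\mu)$ of size $m$, the usual bound on a maximum of Rademacher sums gives
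$$\frac1{400}\le\frac1{800}+\sqrt{\frac{2\log m}n}.$$
So $\log m\ge cn$, and [14] shows that $\operatorname{fat}_{c_0}(\mathcal G)\ge c_0n$ for an absolute $0<c_0\le\frac12$.

A witness for $\mathcal G$ has $|r_i|\le1-c_0$. Thus $\tau(v)\ge r_i+c_0$ implies $v\ge r_i+c_0$, and likewise for the lower inequality. Removing the truncation, we conclude that
$$\operatorname{fat}_{c_0\lambda}(\mathcal F_T)\ge c_0n.$$

Finally, take $\lambda=\max(\gamma/c_0,\sqrt{3/N})$, so that $c_0\lambda\ge\gamma$. If $\lambda^2=3/N$, then (9) and (10) give $n\ge N/3\ge cG$. Otherwise $\lambda=\gamma/c_0$ and $1+\gamma^2T\le1+2\pi\lambda^2N\le(\lambda^2N)^3$, so (10) gives $n\ge c_0^2G/3$. ■

At very small margins, interpolation shatters more points still.

**Lemma 13.** *If $D\ge T$ is an integer and $(14D/T)^{2D}\le1/\gamma$, then $\operatorname{fat}_\gamma(\mathcal F_T)\ge D$.*

*Proof:* Put $h=T/D\le1$ and $x_i=(D+i)/(2D)$ for $1\le i\le D$. Define
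$$p_i(x)=\sin(hx)\prod_{l\ne i}\big(\cos(hx)-\cos(hx_l)\big).$$
Multiplying a sine series by $\cos(hx)$ does not increase the $\ell_1$ norm of its coefficients. So $p_i$ is a sine series with frequencies at most $Dh=T$ and coefficient norm at most $2^{D-1}$.

On $[\frac12,1]$ we have $\sin(hx)\ge h/4$, and therefore $|\cos(hx_i)-\cos(hx_l)|\ge h^2|i-l|/(8D)$. Also,
$$(i-1)!\,(D-i)!\ge\frac{(D-1)!}{2^{D-1}}\ge\Big(\frac D{2e}\Big)^{D-1}.$$
It follows that $|p_i(x_i)|\ge\frac h4\big(\frac{h^2}{16e}\big)^{D-1}$. The function $\gamma\sum_iy_ip_i/p_i(x_i)$ equals $\gamma y_i$ at $x_i$. Since $D\le2^{D-1}$, its coefficient norm is at most
$$\gamma\,\frac4h\Big(\frac{64e}{h^2}\Big)^{D-1}\le\gamma\Big(\frac{14}h\Big)^{2D}\le1.$$
Hence it belongs to $\mathcal F_T$. ■

*Proof of Theorem 10:* Write $d=\operatorname{fat}_\gamma(\mathcal F_T)$. If $\eta\ge10^{-4}$, then $G\le C\Phi$, and Lemma 11 gives the upper bound. If $\eta<10^{-4}$, then Theorem 8 and (9) give $d\le1+C\Phi$.

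We next show that $\Phi\le C(1+d)$. For $T<3\pi$ this follows from $G\le T$. For $T\ge3\pi$ and $\gamma\le c_0$, it follows from Lemma 12. For $\gamma>c_0$, we have $G\le c_0^{-2}\log(1+T)$, and it follows from Corollary 9 and (3).

It remains to show that $\Psi\le C(1+d)$. For $\gamma>\frac12$ we have $\Psi\le1$, so let $\gamma\le\frac12$ and put $D=\lfloor\Psi/21\rfloor$. Suppose that $D\ge T$. Then $14D/T\le2+\ell/T$, so $2D\log(14D/T)\le\ell$, and Lemma 13 gives $d\ge D$. If instead $D<T$, then $\Psi\le21(1+T)$, and (9) gives
$$\Psi\le21\big(1+\min(T,\gamma^{-2})\big)\le21(1+2G)\le C(1+\Phi)\le C(1+d).$$
■

Theorem 1 bounds the dimension in terms of the single ratio $T/\gamma$. We can now identify the best bound of that form.

**Corollary 14.** *For all sufficiently large $Q$,*
$$\sup\{\operatorname{fat}_\gamma(\mathcal F_T):0<\gamma<1,\ 0<T\le Q\gamma\}\asymp Q^{2/3}.$$

*Proof:* Since $\log(1+u)\le\min(u,\sqrt u)$, we have
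$$G\le T^{1/3}\big(\sqrt T/\gamma\big)^{2/3}\le Q^{2/3}.$$
If $\ell\le1$, then $\Psi\le2$. Otherwise, $\ell\le\log Q+\log(1/T)$ and $\log(2+\ell/T)\ge\max(\log2,\log(1/T))$, so $\Psi\le1+2\log Q$. Theorem 10 now gives the upper bound. Applied with $\gamma=Q^{-1/3}$ and $T=Q^{2/3}$, it also gives the lower bound. ■

## VI. Conclusion

We have determined, up to absolute constants, the fat-shattering dimensions of both band-limited classes of [1] on segments starting at the origin. For one sinusoid and the zero witness, we have also found the exact growth rate at infinitely many margins. Two questions remain open: whether the optimal base is $\kappa+1$ for every integer $\kappa\ge2$, and whether a nonzero witness can lower it.
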